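# Bernstein-von Mises for squared loss in the Gaussian location model: a proof by rotation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Johnstone's comparison of the posterior and frequentist laws of squared error loss, in the Gaussian location model of dimension $p\to\infty$ with a centered isotropic Gaussian prior. A rotation spreads the bias equally over the coordinates, so that the loss becomes a sum of i.i.d. terms. Its mean, variance and normal limit are then read from a single term. The frequentist normal limit holds for every parameter sequence, whether or not the shrinkage factors converge.

*Keywords and phrases:* Bernstein-von Mises theorem, squared error loss, rotation invariance, noncentral chi-square.

In a regular model of fixed dimension, the Bernstein-von Mises theorem allows posterior probabilities to be read as approximate frequentist ones. Cox [6] and Freedman [8] showed that this reading can fail in infinite dimensions. Johnstone [11] exhibited the mechanism in a Gaussian location model of growing dimension. There the squared loss of the Bayes estimator is asymptotically normal both given the data and given the parameter, but the two normal laws can differ in center and in spread. We take this result, Theorem 3 of [11] with its companion Theorem 2, as the main theorem of that paper, and prove it in full.

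The Bayesian half is easy because, given the data, the loss is a sum of i.i.d. terms. Given the parameter, each coordinate carries a different bias, and the argument in [11] separates the fluctuation of the loss into a linear and a quadratic form in the same noise. This separation can be avoided. The law of the loss depends on the bias vector only through its length, so we may give *every coordinate the same bias*. The frequentist loss is then an i.i.d. sum as well, and one calculation serves for both halves.

Sections 1 and 2 contain the proof. Its only limit theorems are Lyapunov's central limit theorem and the strong law of large numbers. Section 3 is a supplement, in which the loss is used to recover Johnstone's criterion for convergence of the full posterior when the true parameter is zero.

## 1. The location model and a rotation

Throughout, $p=p(n)\to\infty$, and $\sigma_n,\tau_n$ are arbitrary positive numbers. The model is

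$$
\begin{aligned}
&(\mathbf D)\quad\text{Data:} && Y_k=\theta_k+\sigma_n\epsilon_k,\\
&(\mathbf P)\quad\text{Prior:} && \theta_k=\tau_n\zeta_k,\qquad\qquad k=1,\dots,p.
\end{aligned}
$$

As in [11], the variables $\epsilon_1,\zeta_1,\epsilon_2,\zeta_2,\dots$ are i.i.d. $N(0,1)$ on one probability space, which gives meaning to almost sure statements. Define the shrinkage factor and the posterior variance by

$$
w_n=\frac{\tau_n^2}{\sigma_n^2+\tau_n^2},\qquad V_n=w_n\sigma_n^2=(1-w_n)\tau_n^2 .
$$

The posterior is $N_p(\hat\theta_B,V_nI)$, with $\hat\theta_B=w_nY$. The estimation error therefore has a spherical Gaussian law under either conditioning:

$$
\theta-\hat\theta_B\mid Y\ \sim\ N_p(0,\ V_nI), \tag{1}
$$

$$
\theta-\hat\theta_B\mid \theta\ \sim\ N_p\big((1-w_n)\theta,\ w_nV_nI\big). \tag{2}
$$

We use Lyapunov's theorem [3, Theorem 27.3] in the following form. If, for each $n$, the variables $U_{n1},\dots,U_{np}$ are i.i.d. with mean 0 and variance 1, and $\sup_n E|U_{n1}|^3<\infty$, then $p^{-1/2}\sum_kU_{nk}\Rightarrow N(0,1)$.

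**Lemma 1.** *Let $X\sim N_p(\mu,vI)$ with $v>0$, and put $b=\|\mu\|^2/p$. Then*

$$
E\|X\|^2=p(v+b),\qquad \operatorname{Var}\|X\|^2=2p(v^2+2vb).
$$

*As $p\to\infty$, the standardized version of $\|X\|^2$ converges in law to $N(0,1)$, however $\mu$ and $v$ vary with $n$.*

*Proof.* An orthogonal map carries $\mu$ to $(\sqrt b,\dots,\sqrt b)$, and it changes neither the length of $X$ nor its covariance. So $\|X\|^2$ is a sum of $p$ independent copies of

$$
(\sqrt b+\sqrt v\,\epsilon)^2=v+b+\xi,\qquad \xi=2\sqrt{vb}\,\epsilon+v(\epsilon^2-1),
$$

where $\epsilon\sim N(0,1)$. Since $E\epsilon^3=0$ and $E\epsilon^4=3$, the variable $\xi$ has mean 0 and variance $s^2=4vb+2v^2$. This gives the two moments. Both coefficients in $\xi$ are at most $s$, so $|\xi/s|\le|\epsilon|+|\epsilon^2-1|$. Thus $E|\xi/s|^3$ is bounded by an absolute constant, and Lyapunov's theorem applies. □

## 2. Two laws for the squared loss

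Write

$$
T_n=\|\theta-\hat\theta_B\|^2,\qquad C_n=pV_n,\qquad D_n=2pV_n^2 .
$$

**Theorem 2 (Bayesian).** *Given $Y$,*

$$
T_n=C_n+\sqrt{D_n}\,Z_{1n},
$$

*where the law of $Z_{1n}$ does not depend on $Y$, has mean 0 and variance 1, and converges to $N(0,1)$.*

*Proof.* Apply Lemma 1 to (1), with $b=0$ and $v=V_n$. □

For the frequentist, $\theta$ enters through the single number $M_n=\|\theta\|^2/(p\tau_n^2)$. In terms of it, the quantities appearing in [11, Theorem 3] are

$$
\begin{gathered}
F_n=D_n(1-w_n)^2,\qquad Z_{2n}(\theta)=\sqrt{p/2}\,(M_n-1),\\
G_n(\theta)=D_n\big[w_n^2+2w_n(1-w_n)M_n\big].
\end{gathered} \tag{3}
$$

**Theorem 3 (Frequentist).** *(a) Given $\theta$,*

$$
T_n=C_n+\sqrt{F_n}\,Z_{2n}(\theta)+\sqrt{G_n(\theta)}\,Z_{3n}(\theta,\epsilon),
$$

*where $Z_{3n}(\theta,\cdot)$ has mean 0 and variance 1. Along every sequence of parameters $\theta\in\mathbb R^{p(n)}$, we have $Z_{3n}(\theta,\cdot)\Rightarrow N(0,1)$.*

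*(b) Under* (**P**), *$Z_{2n}(\theta)$ has mean 0 and variance 1, and $Z_{2n}(\theta)\Rightarrow N(0,1)$.*

*(c) Suppose that $w_n\to w=1-\cos\omega$, with $0\le\omega\le\pi/2$. Then, almost surely under* (**P**),

$$
\sqrt{F_n/D_n}\to\cos\omega,\qquad \sqrt{G_n(\theta)/D_n}\to\sin\omega .
$$

*Proof.* (a) Apply Lemma 1 to (2), where $v=w_nV_n$ and $b=(1-w_n)^2\tau_n^2M_n=(1-w_n)V_nM_n$. It gives

$$
\begin{aligned}
E(T_n\mid\theta)&=pV_n\big[1+(1-w_n)(M_n-1)\big]=C_n+\sqrt{F_n}\,Z_{2n}(\theta),\\
\operatorname{Var}(T_n\mid\theta)&=2pV_n^2\big[w_n^2+2w_n(1-w_n)M_n\big]=G_n(\theta),
\end{aligned}
$$

together with the normal limit for the standardized loss, which is $Z_{3n}$.

(b) This is Lemma 1 for $X=\theta/\tau_n\sim N_p(0,I)$.

(c) By the strong law, $M_n=p^{-1}\sum_{k\le p}\zeta_k^2\to1$ almost surely. So (3) gives $F_n/D_n\to(1-w)^2=\cos^2\omega$ and $G_n(\theta)/D_n\to 1-(1-w)^2=\sin^2\omega$. □

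**Remarks.** 1. In [11] the limit for $Z_{3n}$ is stated for almost all $\theta$ and convergent $w_n$. Part (a) needs neither restriction. Part (c) is written there as $\sqrt{F_n}\sim\sqrt{D_n}\cos\omega$ and $\sqrt{G_n}\sim\sqrt{D_n}\sin\omega$. We use ratios so that the statement also makes sense when a limit is zero.

2. The proof in [11] expands $T_n$, isolates a remainder, and writes that remainder as a weighted sum of standardized versions of $\sum\theta_k\epsilon_k$ and $\sum(\epsilon_k^2-1)$. It then concludes from their separate normal limits. The two sums are dependent, and for $0<w<1$ neither is negligible, so that route also requires a joint limit theorem. The joint limit is true, but it is a further step and is not written out there. After the rotation there is only one sum, and both the splitting and the joint limit disappear.

3. The third moment bound in Lemma 1 is absolute. Using the Berry-Esseen inequality in place of Lyapunov's theorem therefore gives $\sup_x|P(Z_{3n}\le x\mid\theta)-\Phi(x)|\le K/\sqrt p$, with one constant $K$ for all $\theta,\sigma_n,\tau_n$ and $p$.

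Since part (a) has no exceptional set, it identifies the parameter sequences along which the two laws of the loss agree. Let

$$
d_n(\theta)=\sup_t\big|P(T_n\le t\mid Y)-P(T_n\le t\mid\theta)\big|,
$$

which does not depend on $Y$, by Theorem 2.

**Corollary 4.** *Along any sequence of parameters, $d_n(\theta)\to0$ if and only if $w_n\to1$ and $(1-w_n)Z_{2n}(\theta)\to0$.*

*Proof.* Put $m_n=(1-w_n)Z_{2n}(\theta)$ and

$$
g_n=G_n(\theta)/D_n=1-(1-w_n)^2+2w_n\sqrt{2/p}\;m_n .
$$

Convergence of distribution functions to $\Phi$ is uniform. Hence, by Theorems 2 and 3(a), the two distribution functions of $(T_n-C_n)/\sqrt{D_n}$ are uniformly within $o(1)$ of those of $N(0,1)$ and $N(m_n,g_n)$. So $d_n(\theta)\to0$ exactly when $m_n\to0$ and $g_n\to1$. Given the first condition, the second is equivalent to $w_n\to1$. □

## 3. The full posterior

We now compare the posterior $P_y=N_p(w_ny,V_nI)$ with the Gaussian law $Q_y=N_p(y,\sigma_n^2I)$ centered at the maximum likelihood estimate. Put

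$$
\Delta_n(y)=\sup_A|P_y(A)-Q_y(A)|,\qquad r_n=\sigma_n^2/\tau_n^2=w_n^{-1}-1 .
$$

The next result is Proposition 1 of [11], proved there with Hellinger affinities. Here necessity comes from the single event $\{T_n\le C_n\}$.

**Proposition 5.** *Let the true parameter be $0$, and let $p\to\infty$. Then $\Delta_n(Y)\to0$ in probability if and only if $\sqrt p\,r_n\to0$, or equivalently $\sqrt p\,(1-w_n)\to0$.*

*Proof.* Each rate condition forces $w_n\to1$, and $1-w_n=w_nr_n$, so the two are equivalent.

For necessity, let $B=\{\theta:\|\theta-w_ny\|^2\le C_n\}$, so that $P_y(B)=P(\chi^2_p\le p)$. Under $Q_y$, rotating the mean of $\theta-w_ny$ onto the first axis shows that $\|\theta-w_ny\|^2/\sigma_n^2$ has the law of $(c+\epsilon_1)^2+\epsilon_2^2+\dots+\epsilon_p^2$ for some $c$. Since $P(|c+\epsilon_1|\le t)\le P(|\epsilon_1|\le t)$ for all $t$, we get $Q_y(B)\le P(\chi_p^2\le pw_n)$. Hence, for every $y$,

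$$
\Delta_n(y)\ge P(pw_n<\chi_p^2\le p)=\tfrac12-\Phi\big(-(1-w_n)\sqrt{p/2}\,\big)+o(1),
$$

by Lemma 1. This nonrandom bound tends to zero only if $\sqrt p\,(1-w_n)\to0$.

For sufficiency, use Pinsker's inequality [15, Lemma 2.5] and integrate the Gaussian log density ratio:

$$
2\Delta_n(y)^2\le\int\log\frac{dQ_y}{dP_y}\,dQ_y=\frac p2\big[r_n-\log(1+r_n)\big]+\frac{w_nr_n^2\|y\|^2}{2\sigma_n^2}.
$$

As $r-\log(1+r)\le r^2/2$ for $r\ge0$ and $E\|Y\|^2=p\sigma_n^2$, it follows that $E\Delta_n(Y)^2\le\frac38pr_n^2$. □

## 4. Related work

The model, Theorems 2 and 3 (apart from the strengthening in Remark 1) and Proposition 5 are due to Johnstone [11]. His is the only earlier proof of Theorem 3 that we know. The decomposition of the loss into a common center, a shift depending on $\theta$ and a noise term goes back to Freedman [8], who built on Cox [6]. Freedman's prior variances differ between coordinates, so the rotation does not apply to his theorem. The results of [11] on linear functionals also use such a prior and are not treated here.

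The content of Lemma 1 is classical. The variable $\|X\|^2/v$ is noncentral chi-square, and its dependence on $\mu$ through $\|\mu\|$ alone, its representation as an i.i.d. sum, its moments and its normal limit are all well known; see Johnson, Kotz and Balakrishnan [10, Chapter 29]. Horgan and Murphy [9] bound the error of the normal approximation and compare their result with Berry-Esseen bounds of the kind in Remark 3. Seri [14] gives a further bound, and Ouimet [13] obtains higher order expansions when the noncentrality is $o(\sqrt p)$. None of these results is used above, and we need neither the density nor the characteristic function of the noncentral law. Our contribution is the observation that the i.i.d. representation gives all three normal limits in Johnstone's theorems, with their centering and scaling, in one step.

The comparison of ball probabilities in Section 3 is the spherical case of Anderson's inequality [1]. Bounding the variation distance between Gaussians by Pinsker's inequality is standard. General two-sided bounds for that distance are given by Devroye, Mehrabian and Reddad [7] and by Arbas, Ashtiani and Liaw [2].

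For Bernstein-von Mises theorems in richer Gaussian models, see Bontemps [4] on regression with a growing number of regressors, and Leahu [12] and Castillo and Nickl [5] on the white noise model.
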